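# Per-instance Personalized Federated Learning at the FedAvg Rate: Tight Bounds for Flow with a Learned Router

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow (Panchal et al., 2023) personalizes federated learning by routing each input, layer by layer, between a global model and a locally fine-tuned copy. Its convergence theorem treats the routing probability as given and divides by it. We analyze Flow with its router trained, and assume nothing about the routing probabilities during training. For smooth non-convex losses, the cost of routing is a single additive term, logarithmic in the initial routing probability and in the number of rounds $R$. With a regularization weight $\gamma$ of order $\log R$, the global model attains the FedAvg rate $O((MKR)^{-1/2}+R^{-2/3})$ for $M$ clients and $K$ local steps. This holds on an event whose probability tends to one, and needs no bound on the gradients. We also prove a matching lower bound. For fixed $\gamma$ the worst-case rate is $\Theta(\sqrt{\log R/R})$, so $\gamma$ must grow logarithmically to reach $R^{-1/2}$.

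## 1 Introduction

In federated learning (FL), clients with different data distributions train one global model [1]. Personalization adapts this model to each client. Flow [2] adapts it to each instance as well: a shared router decides, at every layer, how much weight goes to the global parameters and how much to a local copy.

The main theorem of [2] (Theorem 4.1 there) bounds the average squared gradient of the global risk by

$$\frac{2\Delta}{\eta\,\mathbf q_0^2R}+\frac{\sigma^2}{2\sqrt5\,BM\mathbf q_0^2K\sqrt R}+\frac{2\mathbf q_1^2G^2}{\mathbf q_0^2B^2R}+\frac{\sigma^2}{B^2KR},\tag{1}$$

where $\mathbf q_0^2$ and $\mathbf q_1^2$ are the average probabilities of the global and local routes. This guarantee has three limitations.

First, $\mathbf q_0^2$ is produced by training and is never bounded below. Second, the learning rate must satisfy $\frac1{2\beta}\le\eta\le\frac1{2\sqrt5\beta BK^2\sqrt R}$, which is impossible because $B,K,R\ge1$. If the lower constraint is dropped, the first term is still at least of order $\beta BK^2\Delta/(\mathbf q_0^2\sqrt R)$, and does not improve with more clients or local steps. Third, the proof treats the gate as a scalar. A gate that depends on the input reweights the data and so biases the gradient. We show that this bias makes (1) false for fixed $\gamma$, even after the lower constraint is dropped.

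Our contributions are as follows.

- We prove convergence of the global model of Flow with layer-wise, per-instance, trained gates. The factor $1/\mathbf q_0^2$ is replaced by an additive term that depends on the *initial* routing probability $q$ through $\log(1/q)$ (Theorem 4.1).
- With $\gamma$ of order $\log R$ we obtain linear speedup in $MK$, and the rate $R^{-2/3}$ when there is no noise (Corollary 4.2).
- We determine the worst-case rate with one gate, up to absolute constants, as a function of $R,M,K,\gamma$ and the initialization (Theorem 4.3).

## 2 Related Work

**Personalized Federated Learning.** The closest work is [2], whose algorithm we study. Several other gated methods have convergence analyses. The bound for pFedMoE [3] keeps a non-vanishing term, an assumed bound on the distance between local and aggregated parameters. The bound for FLAME [4] concerns each client's own loss and contains the accumulated drift of its frozen experts. FedIDEALS [5] trains its gates on a separate reconstruction loss and assumes a Polyak–Łojasiewicz condition. We know of no earlier proof that a shared model trained through a learned per-instance gate approaches stationarity of the ungated risk, and of no lower bound for this setting.

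For FedAvg itself, our benchmark is the non-convex rate of [6, 7], and our drift estimate follows their method. Convex lower bounds for FedAvg appear in [8, 9]. The bias caused by unequal effective weights on *clients* was studied in [10]. Here the weights depend on the instance and are learned.

**Dynamic Routing.** We control the router with Novikoff's perceptron argument [11], in the form used for the logistic loss by Ji and Telgarsky [12] and Wu et al. [13]. Our additions are to apply it to a gate whose features change during training, to absorb an unbounded task gradient, and to couple it with the descent of the global model.

## 3 Our Approach

Client $m$ draws instances $z=(x,y)$ from $\mathcal D_m$. A network with layer parameters $w=(w_1,\dots,w_L)$ has loss $\ell(w;z)$. Let $f_m(w)=\mathbb E_{\mathcal D_m}\ell(w;z)$ and $F=\frac1M\sum_mf_m$. The personalized network mixes layer $j$ of the global model $w$ and the local model $v$ with weights $q_j$ and $1-q_j$. Its loss is $\ell(w,v,q;z)$.

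| Symbol | Meaning |
|---|---|
| $M,K,R$ | clients, local steps, rounds |
| $\eta$, $h=\eta K$ | learning rate, step per round |
| $\gamma$, $\bar\gamma=\gamma/L$ | regularization weight |
| $u_j=1-q_j$ | probability of the local route at layer $j$ |
| $Q$ | block-diagonal matrix with blocks $q_jI$ |
| $\Delta$ | upper bound on $F(w^{(1)})-\inf F$ |
| $\mathcal G$ | $\frac1R\sum_{r=1}^R\Vert\nabla F(w^{(r)})\Vert^2$ |

**Algorithm 1 (Flow [2]).** In round $r$, every client $m$ receives $w^{(r)}$ and the router. Every step uses a fresh sample from $\mathcal D_m$.

1. Obtain $v_m$ by $K$ SGD steps on $\ell(\cdot;z)$ from $w^{(r)}$.
2. Set $w_{m,0}=w^{(r)}$. For $k=0,\dots,K-1$:
   - *Router step.* Take an SGD step in the router parameters on $\ell(w_{m,k},v_m,q;z)-\bar\gamma\sum_j\log q_j$.
   - *Global step.* Using the updated router, set $w_{m,k+1}=w_{m,k}-\eta\nabla_w\ell(w_{m,k},v_m,q;z')$.
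3. The server averages the models $w_{m,K}$ and the routers.

**Routing Module.** A base network with parameters $\theta$ computes features $\phi_j(\theta;x)$. A two-way softmax then gives

$$q_j=\frac1{1+\exp(-a_j)},\qquad a_j=\langle\psi_j,\phi_j(\theta;x)\rangle,$$

where $\psi_j$ is the difference of the two rows of the exit layer. Write $d=\nabla_q\ell$ for the task gradient. The router step is

$$\psi_j\leftarrow\psi_j+\xi_j\phi_j,\qquad \theta\leftarrow\theta+\tfrac12\sum_j\xi_j\nabla_\theta a_j,\qquad \xi_j=2\eta u_j(\bar\gamma-q_jd_j).\tag{2}$$

If $|d_j|\le\bar\gamma/2$, this is a logistic regression step in which every example has the label "global". The bias coordinate separates such examples whatever the other features are. A perceptron argument therefore bounds the total probability given to local routes.

**Global Parameters.** Up to client drift, the global step follows $Q\nabla\ell(w;z)$. Its squared bias is at most the probability of a local route times the second moment of the gradient. The perceptron bound thus controls the bias summed over the whole run.

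## 4 Theoretical Analysis

As in [2], we assume $\beta$-smoothness, which we impose on each instance, together with $\sigma^2$-bounded variance and $(G,B)$-bounded dissimilarity. We also allow $B=0$. Since the router is now part of the analysis, we add two conditions on the architecture. The mixed network is smooth, and the router has a bias term and $\Lambda$-bounded, $\Lambda$-Lipschitz features. Appendix B.1 states all five assumptions.

Put $\nu^2=\sigma^2+G^2$ and fix any

$$S\ge\max_j\|\psi_j^{(1)}\|+\log(3R).$$

If the router starts with zero exit weights and global-route probability $q\le1/2$, we may take $S=\log(3R/q)$. Define

$$Y=\eta\Lambda\sum_{\text{all router steps}}\ \sum_j\big(|d_j|-\bar\gamma/2\big)_+,\qquad \mathcal E=\{Y\le S\}.$$

Let $\bar s$ be the average of $\mathbb E_{x\sim\mathcal D_m}\sum_ju_j$ over the routers used in all $MKR$ global steps. Throughout, $c,c_0,C$ are positive absolute constants, and $c,C$ may change between occurrences.

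**Theorem 4.1 (Convergence of the Global Model).** *Let Assumptions B.1–B.5 hold, let $\gamma>0$, and suppose*

$$\beta(1+B)h\le c_0,\qquad \gamma h\Lambda^2S^2\le c_0,\qquad \beta B^2L^2S\le c_0\gamma.\tag{3}$$

*Define*

$$\varepsilon=\frac{\Delta}{hR}+\frac{\beta\eta\sigma^2}{M}+\beta^2\eta^2(K\sigma^2+K^2G^2)+\frac{\nu^2L^2S}{\gamma hR}.$$

*Then*

$$\mathbb E[\mathbf 1_{\mathcal E}\,\mathcal G]\le C\varepsilon,\qquad \mathbb E[\mathbf 1_{\mathcal E}\,\bar s]\le\frac{8L^2S}{\gamma hR},\tag{4}$$

$$\mathbb P(\mathcal E^c)\le\frac{C\Lambda Mh^2R}{S}\Big[h\nu^2\Big(\beta+\frac{ML\nu^2}{\gamma}\Big)+B^2\varepsilon\Big].\tag{5}$$

*The indicator in (4) can be removed in either of two cases:*

- *$\|\nabla\ell(w;z)\|\le\Gamma$ everywhere and $h\Gamma^2\le c_0\bar\gamma$;*
- *the algorithm clips each $d_j$ to $[-\bar\gamma/2,\bar\gamma/2]$.*

**Discussion.** The first three terms of $\varepsilon$ are those of FedAvg, and the fourth is the cost of routing. When $B=0$, the last condition in (3) is vacuous and every $\gamma>0$ is covered. The second bound in (4) proves that the regularizer keeps the global route in use. It also shows that, in this regime, the router eventually sends almost every instance along that route.

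**Corollary 4.2 (The FedAvg Rate).** *Take the smallest admissible $S$ and $\gamma=c_0^{-1}L^2S(\beta B^2+\nu^2/\Delta)$, assumed positive. For a suitable $\eta$,*

$$\mathbb E[\mathbf 1_{\mathcal E}\mathcal G]\le C\left[\sqrt{\frac{\beta\Delta\sigma^2}{MKR}}+\Big(\frac{\beta\Delta(G+\sigma/\sqrt K)}{R}\Big)^{2/3}+\frac{\Delta\big(\beta(1+B)+\gamma\Lambda^2S^2\big)}{R}\right].$$

*With the other parameters fixed, $\mathbb P(\mathcal E^c)\to0$ as $R\to\infty$. If $\sigma>0$, then $\mathbb P(\mathcal E^c)=O(R^{-1/2})$.*

**Discussion.** This is the rate of [6, 7], apart from a $\log^3R$ factor in the last term. No routing probability appears in the two leading terms. Since $\|\nabla F(w^{(1)})\|^2\le2\beta\Delta$, we also obtain a bound without the event:

$$\mathbb E\min_{r\le R}\|\nabla F(w^{(r)})\|^2\le C\varepsilon+2\beta\Delta\,\mathbb P(\mathcal E^c).$$

For the lower bound, let $\mathcal P$ be the class of problems satisfying our assumptions with $L=1$, $\beta=\sigma=G=\Delta=1$, $B=0$ and $\Lambda=3$. The router starts at $\psi^{(1)}=(-\lambda,0)$, and $S=\lambda+\log(3R)$.

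**Theorem 4.3 (Tight Worst-case Rate).** *Fix $M$, $K$ and $\gamma_0>0$. There are $\eta_0>0$ and $R_0$ such that, for all $R\ge R_0$, $\gamma\in[\gamma_0,R^{1/20}]$ and $\lambda\in[0,R^{1/20}]$,*

$$c\sqrt{\frac{1+S/\gamma}{MKR}}\ \le\ \inf_{0<\eta\le\eta_0}\ \sup_{\mathcal P}\ \mathbb E[\mathbf 1_{\mathcal E}\mathcal G]\ \le\ C\sqrt{\frac{1+S/\gamma}{MKR}}.$$

*The lower bound uses identical clients, so it also holds for every $G\ge0$ and $B\ge1$.*

**Discussion.** Both parts of $S$ are necessary, and the rate $R^{-1/2}$ requires $\gamma=\Omega(\log R)$. For fixed $\gamma$ and $\lambda$, the rate on $\mathcal P$ is $\Theta(\sqrt{\log R/R})$. This also holds without the indicator, because $\mathcal G\le1$ and (5) is of that order at the tuned learning rate.

At the upper endpoint of the learning-rate condition of [2], the instance of Lemma B.11 has error $\Omega(\log R/\sqrt R)$. Its average global-route probability tends to one, so (1) would give $O(1/\sqrt R)$. Hence (1) fails for fixed $\gamma$.

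## 5 Conclusion

A trained per-instance router biases the global model, and Flow's regularizer limits the accumulated bias to a logarithm. With logarithmic regularization, Flow matches the FedAvg rate. With constant regularization, it is slower by a factor $\sqrt{\log R}$ in the worst case.

## A Limitations and Future Work

We assume full participation, equal client weights and fresh samples. For $B>0$, condition (3) asks for a much larger $\gamma$ than the experiments of [2] use. We do not know whether the event $\mathcal E$ can be removed in general, or whether the factor $L^2$ is tight. Our results concern the global model and do not quantify the accuracy gained from personalization.

## B Proofs

### B.1 Basics

**Assumption B.1 (Smoothness).** Each $\nabla\ell(\cdot;z)$ is $\beta$-Lipschitz, and $F$ is bounded below.

**Assumption B.2 (Bounded Local Variance).** $\mathbb E_{\mathcal D_m}\|\nabla\ell(w;z)-\nabla f_m(w)\|^2\le\sigma^2$ for all $m,w$.

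**Assumption B.3 (Bounded Gradient Dissimilarity).** For some $G,B\ge0$ and all $w$,
$$\frac1M\sum_m\|\nabla f_m(w)\|^2\le G^2+B^2\|\nabla F(w)\|^2.$$

**Assumption B.4 (Smooth Mixing).** For all $w,v,z$ and $q\in[0,1]^L$,

$$\|\nabla_w\ell(w,v,q;z)-Q\nabla\ell(w;z)\|\le\beta\|w-v\|,$$

$$\|\nabla_q\ell(w,v,q;z)\|_1\le\|w-v\|\big(\|\nabla\ell(w;z)\|+\beta\|w-v\|\big).$$

**Assumption B.5 (Router Features).** The first coordinate of each $\phi_j$ equals $1$, and $\|\phi_j\|\le\Lambda$. Each $\phi_j$ is differentiable and $\Lambda$-Lipschitz in $\theta$.

Assumption B.4 follows from B.1 and the chain rule when $\ell(w,v,q;z)=\ell(Qw+(I-Q)v;z)$. This is the form used in the proofs of [2], and it is exact when linear layers are mixed before their activations.

For general mixing of layer outputs, the two branches agree at $v=w$. At that point $\nabla_w\ell=Q\nabla\ell(w;z)$, $\nabla_v\ell=(I-Q)\nabla\ell(w;z)$ and $\nabla_q\ell=0$. By Taylor's theorem, B.4 then holds whenever $\nabla_w\ell$ is $\beta$-Lipschitz in $v$ and each $\partial_{q_j}\ell$ is $(2\beta/L)$-smooth in $v$.

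**The guarded run.** Process the clients of each round one after another, which does not change the algorithm. Define a guarded run on the same samples. It follows Flow until the first router step at which the running sum defining $Y$ would exceed $S$. From that step on, it clips every $d_j$ to $[-\bar\gamma/2,\bar\gamma/2]$ in (2).

In the guarded run, $Y$ is still computed from the unclipped values. The event $\mathcal E$ is the same for both runs, and the runs coincide on it.

Split each $d_j$ that is actually used into its clipped value and a remainder. Then

$$\xi_j=\omega_ju_j+\kappa_j,\qquad \eta\bar\gamma\le\omega_j\le3\eta\bar\gamma,$$

where $|\kappa_j|$ is $2\eta q_ju_j$ times the absolute remainder. We have $q_ju_j\le\frac14$, and also $q_ju_j|a_j|=|a_j|/(4\cosh^2(a_j/2))\le\frac14$. Summing over all steps and layers of the guarded run gives

$$\sum|\kappa_j|\le\frac S{2\Lambda},\qquad \sum|\kappa_ja_j|\le\frac S{2\Lambda}.\tag{6}$$

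### B.2 Convergence Proof for the Global Model

This subsection concerns the guarded run under (3), with $c_0\le1/40$. Note that $S,\Lambda\ge1$. We write $\mathbb E_r$ for expectation given all rounds before round $r$.

We begin with a bound that holds for every sequence of samples.

**Lemma B.6 (Router progress).** *For each $j$, we have $\frac1M\sum_{r,m,k}\omega_ju_j\le7S$, where the sum is over router steps. Every server or client iterate satisfies $\|\psi_j\|\le6S$.*

*Proof.* Drop the index $j$. Sum over the first $n$ rounds, and put $U=\frac1M\sum\omega u$ and $N=\|\psi^{(n+1)}\|$.

The first coordinate of $\psi$ has changed by $U+\frac1M\sum\kappa$. By (6), $U\le N+\frac32S$.

A router step increases $\|\psi\|^2$ by at most $2\xi a+\Lambda^2\xi^2$. Since the squared norm is convex, averaging over clients gives

$$N^2\le S^2+\frac1M\sum\big(2\omega ua+2\kappa a+2\Lambda^2\omega^2u^2+2\Lambda^2\kappa^2\big).$$

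From $u\le\exp(-a)$ we get $u(a-S)\le\exp(-S)\le1/(3R)$. Also $\frac1M\sum\omega\le3\gamma hR\le3R$. Hence $\frac1M\sum\omega ua\le SU+1$. Using $2\Lambda^2\omega\le1$ and (6),

$$N^2\le S^2+2(SU+1)+S+U+\tfrac12S^2\le\tfrac92S^2+3SU\le9S^2+3SN.$$

Thus $N\le5S$ and $U\le7S$. Within a round, a client moves $\psi$ by at most $3\gamma h\Lambda+S/2\le S$. ∎

Let $s_{m,k}=\mathbb E_{x\sim\mathcal D_m}\sum_ju_j$ for the router used in global step $(m,k)$, and let $s_r$ be its average over round $r$. Summing over the router steps of round $r$, define

$$A_r=\frac\eta M\sum_{m,k}\Big(\sum_ju_j+5L\Lambda^2S^2\|\xi\|_1\Big).$$

**Lemma B.7 (Gates in the global steps).** *We have $h\,\mathbb E_rs_r\le\mathbb E_rA_r$, and surely $\sum_rA_r\le8L^2S/\gamma$.*

*Proof.* By (2) and Lemma B.6, a router step moves $\theta$ by at most $3S\Lambda\|\xi\|_1$. It therefore changes each logit, at any input, by at most

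$$\Lambda^2\|\xi\|_1+6S\Lambda\cdot3S\Lambda\|\xi\|_1\le19\Lambda^2S^2\|\xi\|_1.$$

The sigmoid is $\frac14$-Lipschitz, so $\sum_ju_j$ changes by at most $5L\Lambda^2S^2\|\xi\|_1$ at any input. The sample of the router step is fresh. Its value of $\sum_ju_j$ is thus unbiased for the population mean before that step, which proves the first claim.

Lemma B.6 and (6) give $\frac\eta M\sum u_j\le7L^2S/\gamma$ and $\frac1M\sum\|\xi\|_1\le8LS$, with sums over all steps and layers. Hence

$$\sum_rA_r\le7L^2S/\gamma+40\eta L^2\Lambda^2S^3\le8L^2S/\gamma.\qquad∎$$

Now fix a round. Write $w=w^{(r)}$, $\nabla_r=\nabla F(w)$, $g_m=\nabla f_m(w)$ and $\nu_m^2=\sigma^2+\|g_m\|^2$. Put

$$\rho_{m,k}=\|w_{m,k}-w\|+\|v_m-w\|.$$

The gradient in a global step decomposes as

$$\nabla_w\ell(w_{m,k},v_m,q;z)=Qg_m+\mu_{m,k}+n_{m,k}+e_{m,k}.\tag{7}$$

Here $\mu_{m,k}$ is the mean of $Q(\nabla\ell(w;z)-g_m)$ given all earlier samples, and $n_{m,k}$ is its centered part. The $n_{m,k}$ are martingale differences with conditional second moments at most $\sigma^2$. Assumptions B.1 and B.4 give $\|e_{m,k}\|\le2\beta\rho_{m,k}$.

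Since $\nabla\ell(w;z)-g_m$ has mean zero, $\mu_{m,k}$ is also the conditional mean of $-(I-Q)(\nabla\ell(w;z)-g_m)$. Cauchy–Schwarz and $\|I-Q\|^2\le\min(1,\sum_ju_j)$ then yield

$$\|\mu_{m,k}\|^2\le\sigma^2\min(1,s_{m,k}).\tag{8}$$

All model iterates have finite second moments, by induction on the steps.

**Lemma B.8 (Local progress).** *Let $t_m=\frac1K\sum_k\mathbb E_r\min(1,s_{m,k})$. Then*

$$\mathbb E_r\rho_{m,k}^2\le48\big(h^2\|g_m\|^2+\eta^2K\sigma^2+h^2\sigma^2t_m\big)\le96h^2\nu_m^2.$$

*Proof.* Use the $L^2$ norm under $\mathbb E_r$. Let $P_1$ be the largest norm of the displacement from $w$ among the fine-tuning iterates. Let $P_2$ be the same quantity for the $w_{m,k}$.

Comparing each fine-tuning gradient with $\nabla\ell(w;z)$ gives

$$P_1\le h\|g_m\|+\eta\sqrt K\sigma+\beta hP_1.$$

By (7) and (8),

$$P_2\le h\|g_m\|+\eta\sqrt K\sigma+h\sigma\sqrt{t_m}+2\beta h(P_1+P_2).$$

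Adding these and using $3\beta h\le\frac12$ gives $P_1+P_2\le4(h\|g_m\|+\eta\sqrt K\sigma+h\sigma\sqrt{t_m})$. Squaring proves the claim. ∎

**Lemma B.9 (One round of the global model).** *Let $D_r=F(w^{(r)})-\inf F$, and let $n_r$ be the average of the $n_{m,k}$. There is $W_r\ge0$ such that*

$$D_{r+1}+\tfrac h2\|\nabla_r\|^2\le D_r-h\langle\nabla_r,n_r\rangle+W_r,\tag{9}$$

$$\mathbb E_rW_r\le Ch\Big[\frac{\beta\eta\sigma^2}M+\beta^2\eta^2(K\sigma^2+K^2G^2)+\beta^2h^2B^2\|\nabla_r\|^2\Big]+C\big(\nu^2+B^2\|\nabla_r\|^2\big)\mathbb E_rA_r.$$

*Proof.* By (7), $w^{(r+1)}=w-h(\nabla_r+n_r+b_r)$, where $b_r$ is the average of $\mu_{m,k}-(I-Q)g_m+e_{m,k}$. Smoothness, $\beta h\le\frac16$ and $|\langle\nabla_r,b_r\rangle|\le\frac14\|\nabla_r\|^2+\|b_r\|^2$ give (9) with

$$W_r=\tfrac32\beta h^2\|n_r\|^2+\tfrac54h\|b_r\|^2.$$

Orthogonality of martingale differences gives $\mathbb E_r\|n_r\|^2\le\sigma^2/(MK)$. By (8) and Cauchy–Schwarz over $(m,k)$,

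$$\mathbb E_r\|b_r\|^2\le3\Big(\sigma^2+\frac1M\sum_m\|g_m\|^2\Big)\mathbb E_rs_r+\frac{12\beta^2}{MK}\sum_{m,k}\mathbb E_r\rho_{m,k}^2.$$

Apply Lemma B.8, noting that $\frac1M\sum_mt_m\le\mathbb E_rs_r$. Then apply Assumption B.3 and Lemma B.7. ∎

**Proof of Theorem 4.1.** Put

$$V=hR\varepsilon,\qquad T=h\sum_r\mathbb E\|\nabla_r\|^2,\qquad \bar D=\mathbb E\max_{r\le R}D_r,\qquad W=\sum_r\mathbb EW_r.$$

These are finite, and $\Delta\le V$. Summing (9) gives $T\le2V+2W$.

Since $\|\nabla_r\|^2\le2\beta D_r$, the martingale $h\sum_r\langle\nabla_r,n_r\rangle$ has second moment at most

$$\frac{2\beta\bar Dh^2R\sigma^2}{MK}\le2\bar DV.$$

By Doob's inequality, its expected maximal absolute value is at most $2\sqrt{2\bar DV}\le\bar D/2+4V$. Taking the maximum over partial sums of (9) gives $\bar D\le10V+2W$.

The bound on $\sum_rA_r$ in Lemma B.7 holds surely. Therefore, by (3),

$$B^2\,\mathbb E\sum_rA_r\|\nabla_r\|^2\le\frac{16\beta B^2L^2S}{\gamma}\bar D\le16c_0\bar D.$$

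Lemma B.9 now gives

$$W\le CV+Cc_0(T+\bar D)\le CV+Cc_0(12V+4W).$$

For a small enough absolute $c_0$, it follows that $W\le CV$ and $T\le CV$. The two runs coincide on $\mathcal E$, so this and Lemma B.7 prove (4).

*Probability of $\mathcal E$.* At a router step of client $m$, write $\rho=\rho_{m,k}$ and $X=\rho\|\nabla\ell(w;z)\|$. Assumptions B.1 and B.4 give $\|d\|_1\le X+2\beta\rho^2$. Hence

$$\sum_j(|d_j|-\bar\gamma/2)_+\le(X-\bar\gamma/2)_++2\beta\rho^2\le\min\Big(X,\frac{X^2}{2\bar\gamma}\Big)+2\beta\rho^2.$$

The sample $z$ is independent of $\rho$ given the earlier rounds, so Lemma B.8 gives $\mathbb E_rX^2\le96h^2\nu_m^4$. Let $H=\frac1M\sum_m\nu_m^2\le\nu^2+B^2\|\nabla_r\|^2$, and note that $\frac1M\sum_m\nu_m^4\le MH^2$. The conditional expectation of the last display, averaged over $(m,k)$, is at most

$$C\min\Big(hH,\frac{Mh^2H^2}{\bar\gamma}\Big)+C\beta h^2H\le C\Big(hB^2\|\nabla_r\|^2+\frac{Mh^2\nu^4}{\bar\gamma}+\beta h^2\nu^2\Big).$$

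Here we used the first entry of the minimum when $B^2\|\nabla_r\|^2\ge\nu^2$, and the second otherwise. Summing over rounds and using $T\le ChR\varepsilon$,

$$\mathbb EY\le C\Lambda Mh^2R\Big[h\nu^2\Big(\beta+\frac{ML\nu^2}\gamma\Big)+B^2\varepsilon\Big].\tag{10}$$

Markov's inequality gives (5).

*Removing the indicator.* If $\|\nabla\ell\|\le\Gamma$, induction on $k$ using B.4 gives $\|w_{m,k}-v_m\|\le3h\Gamma$. Then $\|d\|_1\le5h\Gamma^2\le\bar\gamma/2$, so $Y=0$. If the algorithm always clips, the proof of (4) applies to it directly with all $\kappa_j=0$. ∎

**Proof of Corollary 4.2.** The choice of $\gamma$ satisfies the last condition in (3) and makes the fourth term of $\varepsilon$ at most the first. Take

$$h=\min\Big\{\frac{c_0}{\beta(1+B)},\ \frac{c_0}{\gamma\Lambda^2S^2},\ \sqrt{\frac{MK\Delta}{\beta\sigma^2R}},\ \Big(\frac{\Delta}{\beta^2(G^2+\sigma^2/K)R}\Big)^{1/3}\Big\}$$

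and substitute in (4). If $\sigma>0$, both $h$ and $\varepsilon$ are $O(R^{-1/2})$, and so is (5). In every case $h^3R\nu^2$ and $hR\varepsilon$ stay bounded, so (5) is $O(1/S)$. ∎

### B.3 Proof of the Lower Bound

Set $\eta_0=c\min\{\gamma_0,1/(MK)\}/K$ for a small absolute $c$. In this subsection, $O(\cdot)$ and $o(\cdot)$ may depend on $M,K,\gamma_0$. They are uniform in $\gamma,\lambda,\eta$ over the stated ranges, and $R$ is large.

All instances have identical clients, $w\in\mathbb R$, $w^{(1)}=0$, and features that do not depend on $\theta$. The network outputs $w$, so mixing outputs and mixing parameters are the same. The loss is

$$\ell(w;z)=F(w)+\zeta w,$$

where $F$ is $1$-smooth, $|F'|\le1$, and the label $\zeta$ has mean zero and variance at most one. A global step is $-\eta q(F'(\tilde w)+\zeta)$, where $\tilde w=qw_{m,k}+(1-q)v_m$.

Write $\delta_r=w^{(r+1)}-w^{(r)}$ and $\chi_r=F'(w^{(r)})$. Every model step has size at most $\eta(1+|\zeta|)$, so

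$$\mathbb E_r\delta_r^2\le4h^2,\qquad \mathbb E_r|F'(\tilde w)-\chi_r|\le4h.\tag{11}$$

If $|\zeta|\le1$, both bounds hold without expectations. In that case $|d|\le8h\le\gamma/2$ as well, so $Y=0$ and $\mathcal E$ is certain.

**Lemma B.10 (Initial gap).** *For every $\eta\le\eta_0$, some problem in $\mathcal P$ has $\mathbb E[\mathbf 1_{\mathcal E}\mathcal G]\ge\frac12\min\{1,1/(hR)\}$.*

*Proof.* Let $g>0$ satisfy $g^2=\frac12\min\{1,1/(hR)\}$, and take $\zeta=0$ and $\phi=(1,0)$. Let $F'=-g$ on $(-\infty,hRg]$. Beyond this point let $F'$ rise with slope one until it reaches zero, and then stay zero. The initial gap is $hRg^2+g^2/2\le1$. Each step moves by at most $\eta g$, so $\chi_r=-g$ for all $r\le R$. ∎

The next lemma isolates the cost of routing. Training the router on common inputs pushes a rare input toward the local route, and the global model then underweights that input.

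**Lemma B.11 (Routing bias).** *For $R^{-0.6}\le\eta\le R^{-0.45}$, some problem in $\mathcal P$ has $\mathbb E[\mathbf 1_{\mathcal E}\mathcal G]\ge cS/(\gamma hR)$.*

*Proof.* Let $F=\log\cosh$ and $p=10^{-4}S/(\gamma hR)$. There are two inputs.

| Input | Probability | Features | Label $\zeta$ |
|---|---|---|---|
| $+$ | $1-p$ | $\phi_+=(1,2)$ | $-\sqrt p$ |
| $-$ | $p$ | $\phi_-=(1,-2)$ | $(1-p)/\sqrt p$ |

The label has mean zero and variance $1-p$. We have $p=O(R^{-0.35})$ and $1/\sqrt p=O(R^{0.3})$. Conditions (3) hold, and (10) gives $\mathbb EY=O(R^{-0.35})$ for the guarded run. The event $\{Y\le1\}$ is common to both runs and is contained in $\mathcal E$. It therefore has probability $1-O(R^{-0.35})$.

*The two inputs take different routes.* Choose a global step uniformly at random, and let $a_\pm,q_\pm$ be the logits and gates of its router. By (4), $\mathbb E[\mathbf 1_{\mathcal E}(1-q_+)]=O(R^{-0.35})$. By Markov's inequality, with probability $1-o(1)$ we have $1-q_+\le R^{-0.3}/2$, and hence $a_+\ge0.3\log R$.

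The exit vector equals $\psi^{(1)}+Z_+\phi_++Z_-\phi_-$. Here $Z_\pm$ sums $\xi$ over the router steps on input $\pm$. Steps in earlier rounds have weight $1/M$, and this client's steps so far in the current round have weight one. Since $\|\phi_\pm\|^2=5$ and $\langle\phi_+,\phi_-\rangle=-3$,

$$a_-=-\tfrac85\lambda-\tfrac35a_++\tfrac{16}5Z_-.$$

Let $N_-$ count all router samples equal to $-$. On $\{Y\le1\}$,

$$Z_-\le\frac{3\eta\gamma N_-}M+3\gamma h+1\le\frac{3\eta\gamma N_-}M+2.$$

The first term on the right has mean $3\gamma hRp=3\cdot10^{-4}S$. It is thus at most $0.03S$ with probability at least $0.99$. So with probability at least $0.98$, both $a_+\ge0.3\log R$ and

$$a_-\le-1.6\lambda-0.18\log R+0.096S+6.4\le-0.08\log R.$$

It follows that $\mathbb E[q_+-q_-]\ge\frac12$ for large $R$.

*Different routes force a nonzero gradient.* Let $\Theta_r$ be the average of $q_+-q_-$ over the global steps of round $r$. The conditional mean of $q\zeta$ in a global step is $-(1-p)\sqrt p\,(q_+-q_-)$. By (11),

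$$\big|\mathbb E_r\delta_r-h(1-p)\sqrt p\,\mathbb E_r\Theta_r\big|\le h|\chi_r|+4h^2.$$

Since $F'=\tanh$ and $|\tanh''|\le1$, we have $\chi_{r+1}\ge\chi_r+(1-\chi_r^2)\delta_r-\delta_r^2/2$. Therefore

$$\mathbb E_r\chi_{r+1}-\chi_r\ge h(1-p)\sqrt p\,\mathbb E_r\Theta_r-2h|\chi_r|-6h^2.$$

Sum over $r$, using $\chi_1=0$ and $\chi_{R+1}\le1$, to obtain

$$\frac2R\sum_r\mathbb E|\chi_r|\ge\frac{(1-p)\sqrt p}2-6h-\frac1{hR}.$$

Each of $h$, $1/(hR)$ and $\mathbb P(\mathcal E^c)$ is $o(\sqrt p)$. As $|\chi_r|\le1$, we get $\frac1R\sum_r\mathbb E[\mathbf 1_{\mathcal E}|\chi_r|]\ge\sqrt p/5$. Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{\mathcal E}\mathcal G]\ge p/25$. ∎

**Lemma B.12 (Noise).** *For $R^{-0.6}\le\eta\le\eta_0$, some problem in $\mathcal P$ has $\mathbb E[\mathbf 1_{\mathcal E}\mathcal G]\ge c\eta/M$.*

*Proof.* Take $F=\log\cosh$, $\phi=(1,0)$, and $\zeta$ uniform on $\{-1,1\}$. Then $\mathcal E$ is certain and $\xi\ge\eta\gamma u$. The logit never decreases, and each router step raises a negative logit by at least $\eta\gamma/2$. After averaging, $a^{(r+1)}\ge\min\{0,a^{(r)}+\gamma h/2\}$. Since $\lambda/(\gamma h)=o(R)$, we have $q\ge\frac12$ throughout every round $r\ge R/4$.

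Consider such a round. The gate does not depend on the fresh label, so $-\frac\eta M\sum q\zeta$ has conditional mean zero and conditional variance at least $h^2/(4MK)$. The rest of $\delta_r$ has absolute value at most $h(|\chi_r|+4h)$. Hence

$$|\mathbb E_r\delta_r|\le h|\chi_r|+4h^2,\qquad \mathbb E_r\delta_r^2\ge\frac{h^2}{8MK}-h^2(|\chi_r|+4h)^2.$$

The function $\Psi=\tanh^2$ satisfies $|\Psi'|\le2|\tanh|$ and $\Psi''\ge2-8\tanh^2$, and its third derivative is bounded. Use Taylor's theorem with $|\delta_r|\le2h$ and $2h^2|\chi_r|\le h\chi_r^2+h^3$. This gives

$$\mathbb E\chi_{r+1}^2\ge(1-Ch)\,\mathbb E\chi_r^2+\frac{h^2}{8MK}-Ch^3\ge(1-Ch)\,\mathbb E\chi_r^2+\frac{h^2}{16MK},$$

where the last step uses the choice of $\eta_0$. Since $hR\to\infty$, unrolling gives $\mathbb E\chi_r^2\ge ch/(MK)=c\eta/M$ for all $r\ge R/2$. ∎

**Proof of Theorem 4.3.** Let $\varepsilon_*=\sqrt{(1+S/\gamma)/(MKR)}$, which is $O(R^{-0.475})$.

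- If $\eta<R^{-0.6}$, Lemma B.10 gives an error of at least $R^{-0.4}/(2K)$, which exceeds $\varepsilon_*$.
- If $\eta>R^{-0.45}$, Lemma B.12 gives at least $cR^{-0.45}/M$, which also exceeds $\varepsilon_*$.
- Otherwise all three lemmas apply, and the largest of their bounds is at least

$$c\Big(\frac{1+S/\gamma}{\eta KR}+\frac\eta M\Big)\ge2c\,\varepsilon_*.$$

For the upper bound, take $\eta=M\varepsilon_*$. For large $R$ we have $\eta\le\eta_0$ and (3) holds. Theorem 4.1 then applies with $\varepsilon\le3\varepsilon_*+2h^2\le4\varepsilon_*$. ∎
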